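\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\set}{\mathcal}
\newcommand{\eqdef}{\triangleq}
\newcommand{\pmf}[1]{\mathsf{#1}}
\newcommand{\DL}{D_{\mathrm{L}}}
\newcommand{\DR}{D_{\mathrm{R}}}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\Info}{I}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\V}{\mathsf{V}}

\begin{document}

\title{Entropy-Based Lower Bounds on the Numbers of Paths, Trees and Trails in Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sason (2021) bounded the number of walks of a given length in a bipartite graph from below, in terms of its
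degree distributions, and asked for similar bounds on paths and trails. We prove such a bound for paths, and
more generally for copies of any tree with $p$ left and $q$ right vertices, when the left degrees of the graph
are at least $q$ and its right degrees are at least $p$. The bound is attained by complete bipartite graphs, and
it implies the bound on walks. We deduce that if both average degrees are at least $2\max\{p,q\}-1$, then the
formula that counts the copies in a disjoint union of equal complete bipartite graphs is a lower bound, with no
condition on the minimum degree. For trails of length $k\geq5$ and minimum degree $\delta\geq k-2$, we prove a
bound whose leading error term is optimal for fixed $k$ as $\delta\to\infty$. The main tool is a coupling that
forces two random vertices to be distinct without changing their distributions.
\end{abstract}

\section{Introduction}
\label{section: introduction}

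A set is large if it supports a random variable of large Shannon entropy. Many lower bounds in extremal graph
theory rest on this observation (see the survey \cite{Samotij26}). For walks, paths and trees, the results
closest to the present work are the following.
\begin{enumerate}[1)]
\item {\em Walks}: Alon, Hoory and Linial \cite{AlonHL02} bounded the number of non-backtracking walks in an
irregular graph. Hoory \cite{Hoory02} treated bipartite graphs, and Babu and Radhakrishnan \cite{BabuR} gave
entropy proofs. Building on these ideas, Sason \cite[Proposition~3]{Sason21} bounded the number of walks of length $k$ in a
bipartite graph by means of the entropies of two distributions induced by the degrees. His paper closes by asking
for similar bounds on the numbers of trails and paths.

\item {\em Trees, given the degree sequence}: Dellamonica et al.\ \cite{Dellamonica12} proved degree-sequence
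bounds for homomorphisms of trees and for paths with three edges. Mubayi and Verstra\"ete \cite{MubayiV15}
extended the latter bound to all trees with $t$ edges, in graphs of minimum degree at least $t$. For $t\geq3$
their bound is not attained by regular graphs, since it allows only $d-t+1$ choices at every step after the first
edge.

\item {\em Trees, given the average degree}: Following Erd\H{o}s and Simonovits \cite{ErdosS82}, Mubayi and
Verstra\"ete \cite{MubayiV15} asked whether disjoint unions of cliques minimize the number of copies of a tree.
Wilson \cite{Wilson25} proved this for large average degree by an entropy argument. Kuang, Mubayi and Wang
\cite{KuangMW26} proved it for every average degree $d\geq t-1$ by counting permutations. As the extremal graphs
are unions of cliques, these results do not determine the minimum among bipartite graphs.
\end{enumerate}

The bounds on walks use the fact that every edge of a stationary random walk is uniformly distributed. A random
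greedy embedding of a path or a tree loses this property in an irregular graph. Wilson
\cite[Section~2]{Wilson25} observes that the sharp count would follow quickly if the property held, and his proof
estimates the error that its failure causes. We construct a different random embedding. It is injective, each of
its edges is exactly uniform, and its entropy is large enough to give a sharp bound.

Section~\ref{section: preliminaries} fixes the notation. Section~\ref{section: trees} proves the main result,
Theorem~\ref{theorem: main}, which is a sharp degree-sequence bound on the number of copies of a tree in a bipartite
graph. Its minimum-degree assumptions are exactly those under which the bound is positive. It implies Sason's
bound and answers his question for paths, and its proof also gives the sharp form of the bound in
\cite{MubayiV15}. Section~\ref{section: average} derives a sharp bound in terms of the two average degrees,
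provided that both are at least $2\max\{p,q\}-1$, where $p$ and $q$ are the sizes of the sides of the tree.
Section~\ref{section: trails} answers the question for trails of length $k$ when the minimum degree is at least
$k-2$.

\section{Preliminaries and Notation}
\label{section: preliminaries}

Graphs are finite and simple, random variables take finitely many values, and logarithms are natural. We write
$\naturals\eqdef\{1,2,\ldots\}$ and $(x)_r\eqdef x(x-1)\cdots(x-r+1)$, with $(x)_0\eqdef1$. The degree of a
vertex $v$ is $d_v$. The letter $e$ always denotes the number of edges of the graph $G$, and $e\geq1$.

Unless stated otherwise, $G$ is bipartite, with a left side $\set U$ of size $m$ and a right side $\set V$ of
size $n$. The endpoints of a uniformly random edge have the probability mass functions (PMFs)
\begin{equation}
\pmf P(u)\eqdef\frac{d_u}{e},\quad u\in\set U,\qquad\qquad \pmf Q(v)\eqdef\frac{d_v}{e},\quad v\in\set V.
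\end{equation}
Let $\DL$ and $\DR$ be the degrees of the left and right endpoints of this edge. Then
\begin{equation}
\label{eq: degree entropy}
\Ex\log\DL=\log e-\Ent(\pmf P),\qquad \Ex\log\DR=\log e-\Ent(\pmf Q).
\end{equation}
The complete bipartite graph $K_{b,a}$ has $b$ left vertices of degree $a$, and $a$ right vertices of degree $b$.

Let $T$ be a tree with $t\geq1$ edges. A {\em labelled copy} of $T$ in a graph is an injective map of $\V(T)$
into its vertex set that sends edges to edges. Fix a bipartition of $T$ into $p$ left and $q$ right vertices, so
that $t=p+q-1$. An {\em embedding} of $T$ in $G$ is a labelled copy that sends left vertices to $\set U$ and right
vertices to $\set V$. The number of embeddings is $N(T,G)$. A random embedding is written as
$(X_y)_{y\in\V(T)}$, and $X_{\set S}\eqdef(X_y)_{y\in\set S}$.

Let $\set W_k$ be the set of walks $(x_0,\ldots,x_k)$ in $G$ with $x_0\in\set U$. Let $\set T_k\subseteq\set W_k$
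consist of the {\em trails} (no repeated edge), and let $\set P_k\subseteq\set T_k$ consist of the {\em paths}
(no repeated vertex). In statements about walks, trails or paths of length $k$, we put
\begin{equation}
p\eqdef\lfloor k/2\rfloor+1,\qquad q\eqdef\lceil k/2\rceil .
\end{equation}

We use the chain rule, the bound of the entropy by the logarithm of the size of the support, and the fact that
conditioning does not increase entropy. Section~\ref{section: trails} also uses that relative entropy is jointly
convex and is at most the $\chi^2$-divergence.

\section{Number of Paths and Trees}
\label{section: trees}

\subsection{Background}

In the above notation, the bound on walks reads as follows.
\begin{theorem}[Sason 2021, \cite{Sason21}]
\label{theorem: Sason}
For every bipartite graph $G$ and every $k\in\naturals$,
\begin{equation}
\label{eq: Sason}
|\set W_k|\geq e^k\exp\bigl(-(q-1)\Ent(\pmf P)-(p-1)\Ent(\pmf Q)\bigr).
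\end{equation}
\end{theorem}
For even $k$, the statement in \cite{Sason21} does not fix the starting side, and it takes the larger of the two
resulting bounds. For injective copies, the following degree-sequence bound is known.
\begin{theorem}[Mubayi and Verstra\"ete 2015, \cite{MubayiV15}]
\label{theorem: MV}
In a graph $G$ of minimum degree at least $t$, not necessarily bipartite, every tree with $t$ edges has at least
\begin{equation}
\label{eq: MV}
2e\prod_{v\in\V(G)}\bigl[(d_v-t+1)^{t-1}\bigr]^{d_v/(2e)}
\end{equation}
labelled copies.
\end{theorem}

\subsection{Contribution}

\begin{theorem}
\label{theorem: main}
Let $T$ be a tree with $p\geq1$ left and $q\geq1$ right vertices. Let $G$ be a bipartite graph with $d_u\geq q$ for all
$u\in\set U$ and $d_v\geq p$ for all $v\in\set V$. Then
\begin{equation}
\label{eq: main}
N(T,G)\geq e\,\prod_{u\in\set U}\bigl[(d_u-1)_{q-1}\bigr]^{d_u/e}\;
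\prod_{v\in\set V}\bigl[(d_v-1)_{p-1}\bigr]^{d_v/e},
\end{equation}
with equality if $G$ is a disjoint union of copies of some $K_{b,a}$. Moreover, there is a random embedding that maps
each edge of $T$ to a uniformly distributed edge of $G$, and whose entropy is at least the logarithm of the right
side of \eqref{eq: main}.
\end{theorem}

If a non-isolated vertex violates the degree assumption, then its factor in \eqref{eq: main} is zero. Thus the
assumption excludes only cases in which the inequality is trivial. Taking $T$ to be a path and using
\eqref{eq: degree entropy} gives the next result.

\begin{corollary}
\label{corollary: paths}
If all left degrees of $G$ are at least $q=\lceil k/2\rceil$ and all right degrees are at least
$p=\lfloor k/2\rfloor+1$, then
\begin{align}
|\set P_k|\geq{}& e^k\exp\bigl(-(q-1)\Ent(\pmf P)-(p-1)\Ent(\pmf Q)\bigr)\nonumber\\
&\cdot\exp\Biggl(\,\sum_{j=1}^{q-1}\Ex\log\Bigl(1-\frac{j}{\DL}\Bigr)
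+\sum_{j=1}^{p-1}\Ex\log\Bigl(1-\frac{j}{\DR}\Bigr)\Biggr).
\label{eq: paths}
\end{align}
\end{corollary}

\begin{remark}
Corollary~\ref{corollary: paths} implies Theorem~\ref{theorem: Sason} for every bipartite graph. Discard the
isolated vertices, and replace each vertex by $s$ copies and each edge by $K_{s,s}$. This multiplies both sides of
\eqref{eq: Sason} by $s^{k+1}$. For large $s$ the corollary applies to the new graph, and the last factor in
\eqref{eq: paths} tends to~1 as $s\to\infty$. Since paths are walks, \eqref{eq: Sason} follows.
\end{remark}

The same proof replaces the power in \eqref{eq: MV} by a falling factorial, which is strictly larger for
$t\geq3$.
\begin{theorem}
\label{theorem: general}
In a graph $G$ of minimum degree at least $t$, not necessarily bipartite, every tree with $t$ edges has at least
\begin{equation}
\label{eq: general}
2e\prod_{v\in\V(G)}\bigl[(d_v-1)_{t-1}\bigr]^{d_v/(2e)}
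\end{equation}
labelled copies. Equality holds for disjoint unions of cliques of equal size.
\end{theorem}

\subsection{A Coupling Lemma}

We describe the randomness of a vertex by a random list from which it is drawn uniformly. The induction has to
control more than the expected logarithm of the size of the list, so we use a class of test functions.

For $f\colon\naturals\to\mathbb R$, let $\Delta f(z)\eqdef f(z)-f(z-1)$. Let $\set F$ be the class of all $f$ for which
$z\,\Delta f(z)$ is nonnegative and nonincreasing on $z\geq2$. It contains the indicator of $\{z\geq2\}$. It also
contains the logarithm, since $z\log\frac{z}{z-1}=\sum_{i\geq1}z^{1-i}/i$.

\begin{definition}
Let $R$ be an $\naturals$-valued random variable. We say that $X$ is {\em $R$-spread given $W$} if there is a
random nonempty set $A$ (a {\em list}), jointly distributed with $(W,X)$, such that $X$ is uniform on $A$
conditionally on $(W,A)$, and
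\begin{equation}
\label{eq: spread}
\Ex f(|A|)\geq\Ex f(R)\qquad\text{for all } f\in\set F.
\end{equation}
\end{definition}
This property depends only on the law of $(W,X)$ and the law of $R$. It implies that
\begin{equation}
\label{eq: spread entropy}
\Ent(X|W)\geq\Ent(X|W,A)=\Ex\log|A|\geq\Ex\log R.
\end{equation}

\begin{lemma}
\label{lemma: coupling}
Let $R\geq2$. Suppose that laws of $(W,X)$ and $(W,Y)$ are given, with the same marginal law of $W$, and that
each of $X$ and $Y$ is $R$-spread given $W$. Then these two laws are marginals of a law of $(W,X,Y)$ under which
\begin{enumerate}[1)]
\item $X\neq Y$ with probability~1;
\item $X$ is $(R-1)$-spread given $(W,Y)$, and $Y$ is $(R-1)$-spread given $(W,X)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Draw $W$, and then draw the lists $A$ of $X$ and $B$ of $Y$ independently given $W$. Put $\alpha\eqdef|A|$ and
$\beta\eqdef|B|$. Applying \eqref{eq: spread} to the indicator of $\{z\geq2\}$ shows that $\alpha,\beta\geq2$.

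Condition on $(W,A,B)$, and assume that $\alpha\leq\beta$; otherwise, exchange the roles of $X$ and $Y$. Choose an
injection $\iota\colon A\to B$ that fixes every element of $A\cap B$. Draw $(X,Y)\in A\times B$ from the PMF
\begin{equation}
\label{eq: coupling}
\gamma(x,y)\eqdef
\begin{cases}
0, & y=\iota(x),\\[0.05cm]
\frac{1}{(\alpha-1)\beta}, & y\in\iota(A)\setminus\{\iota(x)\},\\[0.05cm]
\frac{1}{\alpha\beta}, & y\in B\setminus\iota(A).
\end{cases}
\end{equation}
Its sum over $y$ is $\frac1\beta+\frac{\beta-\alpha}{\alpha\beta}=\frac1\alpha$, and its sum over $x$ is
$\frac1\beta$. Hence $(W,X)$ and $(W,Y)$ have the prescribed laws. If $x=y$, then $x\in A\cap B$ and
$y=\iota(x)$, which proves Item~1.

We next define the new lists. Given also $Y$, the variable $X$ is uniform on
$A'\eqdef A\setminus\iota^{-1}(\{Y\})$. This set has size $\alpha-1$ with probability $\alpha/\beta$, and size
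$\alpha$ otherwise. Given $X$ instead, the law of $Y$ is a mixture of the uniform law on
$B\setminus\{\iota(X)\}$, with weight $1-1/\beta$, and the uniform law on $\iota(A)\setminus\{\iota(X)\}$, with
weight $1/\beta$. Indeed, this mixture assigns $\frac{\alpha}{(\alpha-1)\beta}$ to each element of
$\iota(A)\setminus\{\iota(X)\}$, and $\frac1\beta$ to each element of $B\setminus\iota(A)$. Let $B'$ be the set
that is selected in the mixture. After averaging over $(A,B)$, the variable $X$ is uniform on $A'$ given $(W,Y,A')$, and
$Y$ is uniform on $B'$ given $(W,X,B')$.

It remains to verify \eqref{eq: spread} for the new lists. For $f\in\set F$ and $\alpha\leq\beta$,
\begin{align}
\Ex\bigl[f(|A'|)\,\big|\,W,A,B\bigr]&=f(\alpha-1)+\Bigl(1-\frac\alpha\beta\Bigr)\Delta f(\alpha),
\label{eq: small list}\\
\Ex\bigl[f(|B'|)\,\big|\,W,A,B\bigr]&=f(\beta-1)-\frac1\beta\sum_{z=\alpha}^{\beta-1}\Delta f(z).
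\label{eq: large list}
\end{align}
Compared with the removal of one element, the shorter list gains and the longer list loses. To balance these two
effects, define for $x\geq2$
\begin{equation}
\phi(x)\eqdef\sum_{z=2}^{x-1}\frac{\Delta f(z)}{z+1},\qquad \psi(x)\eqdef f(x-1)-\phi(x).
\end{equation}
Then
\begin{equation}
\label{eq: sandwich}
\frac1\beta\sum_{z=\alpha}^{\beta-1}\Delta f(z)\;\leq\;\phi(\beta)-\phi(\alpha)\;\leq\;
\sum_{z=\alpha}^{\beta-1}\frac{\alpha\,\Delta f(\alpha)}{z(z+1)}=\Bigl(1-\frac\alpha\beta\Bigr)\Delta f(\alpha),
\end{equation}
where the first inequality uses $\Delta f\geq0$ and $z+1\leq\beta$, and the second uses
$z\,\Delta f(z)\leq\alpha\,\Delta f(\alpha)$. Substituting \eqref{eq: sandwich} into \eqref{eq: small list} and
\eqref{eq: large list} gives
\begin{equation}
\label{eq: separated}
\Ex\bigl[f(|A'|)\,\big|\,W,A,B\bigr]\geq\psi(\alpha)+\phi(\beta),\qquad
\Ex\bigl[f(|B'|)\,\big|\,W,A,B\bigr]\geq\psi(\beta)+\phi(\alpha).
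\end{equation}
This pair of inequalities is symmetric in the two lists, so it also holds when $\alpha>\beta$.

For $z\geq3$,
\begin{equation}
z\,\Delta\phi(z)=\Delta f(z-1),\qquad z\,\Delta\psi(z)=(z-1)\,\Delta f(z-1).
\end{equation}
Both right sides are nonnegative and nonincreasing, because $f\in\set F$. Hence $\phi$ and $\psi$ belong to
$\set F$ once $\phi(1)$ and $\psi(1)$ are chosen sufficiently negative. These two values play no role, since
$\alpha,\beta,R\geq2$. Averaging \eqref{eq: separated}, and applying \eqref{eq: spread} to $A$ and to $B$, yields
\begin{equation}
\Ex f(|A'|)\geq\Ex\psi(|A|)+\Ex\phi(|B|)\geq\Ex\psi(R)+\Ex\phi(R)=\Ex f(R-1).
\end{equation}
The same computation applies to $B'$, which proves Item~2.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{theorem: main} and~\ref{theorem: general}}

Gluing distributions along a common marginal, with conditional independence, is a standard way of counting
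homomorphisms (see, e.g., \cite{KoppartyR11}). We use Lemma~\ref{lemma: coupling} in place of conditional
independence whenever two vertices could collide. Our induction on rooted trees either splits the tree at its root
or moves the root from a leaf to its neighbor. This scheme is borrowed from the proof of the Erd\H{o}s--S\'os
conjecture found by GPT-6 Astra (see the exposition \cite{Wood26}).

\begin{IEEEproof}[Proof of Theorem~\ref{theorem: main}]
For $y\in\V(T)$, let $D_y\eqdef\DL$ if $y$ is a right vertex, and $D_y\eqdef\DR$ if $y$ is a left vertex. By
assumption, $D_y$ is at least the number of vertices of $T$ on the side of $y$. For
$\set S\subseteq\V(T)\setminus\{y\}$, call $X_y$ {\em free given $X_{\set S}$} if it is $(D_y-\ell)$-spread given
$X_{\set S}$, where $\ell$ is the number of vertices of $\set S$ on the side of $y$.

Let $S$ be a subtree of $T$ with at least one edge, and let $w\in\V(S)$. Call a random embedding of $S$
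{\em good at $w$} if
\begin{enumerate}[(a)]
\item every edge of $S$ is mapped to a uniformly distributed edge of $G$;
\item in some ordering of $\V(S)$ that starts with $w$, the image of every later vertex is free given the images
of its predecessors.
\end{enumerate}
We show that such an embedding exists for all $S$ and $w$.

{\em Step 1: Gluing.} Let $S_1$ and $S_2$ be subtrees whose only common vertex is $w$. Suppose that they have
random embeddings that are good at $w$, with orderings $(w,y_1,\ldots,y_g)$ and $(w,z_1,\ldots,z_h)$. We construct
laws $\mu_{i,j}$ of
\[
(X_w,X_{y_1},\ldots,X_{y_i},X_{z_1},\ldots,X_{z_j}),\qquad 0\leq i\leq g,\quad 0\leq j\leq h,
\]
with the following properties:
\begin{enumerate}[(i)]
\item $\mu_{i,j}$ has the marginals $\mu_{i-1,j}$ (if $i\geq1$) and $\mu_{i,j-1}$ (if $j\geq1$);
\item the coordinates are distinct with probability~1;
\item each of $X_{y_i}$ (if $i\geq1$) and $X_{z_j}$ (if $j\geq1$) is free given all the other coordinates.
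\end{enumerate}
Let $\mu_{i,0}$ and $\mu_{0,j}$ be the marginals of the two given embeddings. These satisfy (i)--(iii). They agree
on $\mu_{0,0}$, since by (a) the law of $X_w$ is $\pmf P$ or $\pmf Q$, according to the side of $w$.

For $i,j\geq1$, proceed by induction on $i+j$. The laws $\mu_{i,j-1}$ and $\mu_{i-1,j}$ have the common marginal
$\mu_{i-1,j-1}$, whose coordinates we denote by $W$. By (iii), $X_{y_i}$ is free given $W$ under the first law, and
$X_{z_j}$ is free given $W$ under the second. There are two cases.
\begin{itemize}
\item If $y_i$ and $z_j$ are on opposite sides, then draw $X_{y_i}$ and $X_{z_j}$, each together with its list,
independently given $W$. They are distinct, as they lie on opposite sides of $G$. The same lists verify (iii), since
neither value of $\ell$ changes.
\item If $y_i$ and $z_j$ are on the same side, let $\ell$ be the number of coordinates of $W$ on that side. Both
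variables are $R$-spread given $W$, where $R\eqdef D_{y_i}-\ell$. That side of $T$ has at least $\ell+2$ vertices, so
$R\geq2$. Let $\mu_{i,j}$ be the law given by Lemma~\ref{lemma: coupling}. Then $X_{y_i}\neq X_{z_j}$, and Item~2 of the
lemma is property (iii).
\end{itemize}
In both cases (i) holds by construction. Every pair of coordinates other than $(X_{y_i},X_{z_j})$ appears in one of the two
marginals, so (ii) holds as well.

By (i) and (ii), $\mu_{g,h}$ is the law of a random embedding of $S_1\cup S_2$ that satisfies (a). It satisfies (b)
for the ordering $(w,y_1,\ldots,y_g,z_1,\ldots,z_h)$, by property (iii) of the laws $\mu_{i,0}$ and $\mu_{g,j}$.

{\em Step 2: Induction on the number of edges of $S$.} If $S$ is a single edge $wy$, map it to a uniformly random
edge. Given $X_w$, the vertex $X_y$ is uniform on the neighborhood of $X_w$, whose size has the law of $D_y$. This
embedding is therefore good at $w$.

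Let $S$ have at least two edges. If $w$ is not a leaf, then $S$ is the union of two smaller subtrees that meet only in
$w$, and Step~1 applies. If $w$ is a leaf with neighbor $w'$, then apply Step~1 at $w'$, where $S_1$ is the edge $w'w$ and
$S_2\eqdef S-w$. This gives an embedding of $S$ that is good at $w'$, with an ordering $(w',w,z_1,\ldots,z_h)$.
Exchange the first two vertices of the ordering. The vertex $X_{w'}$ is free given $X_w$, because the two form a uniformly random edge,
and the set of predecessors of each $z_j$ is unchanged. Hence the embedding is good at $w$.

{\em Step 3: Entropy.} Let $X$ be a random embedding of $T$ that is good at a left vertex $w$. Along the ordering in
(b), $\ell$ takes the values $0,\ldots,q-1$ at the right vertices, and the values $1,\ldots,p-1$ at the left vertices other than $w$.
Consequently,
\begin{align}
\log N(T,G)\geq\Ent(X)
&\geq\Ent(\pmf P)+\sum_{\ell=0}^{q-1}\Ex\log(\DL-\ell)+\sum_{\ell=1}^{p-1}\Ex\log(\DR-\ell)\label{eq: chain}\\
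&=\log e+\Ex\log(\DL-1)_{q-1}+\Ex\log(\DR-1)_{p-1},\label{eq: final}
\end{align}
where \eqref{eq: chain} follows from the chain rule and \eqref{eq: spread entropy}, and \eqref{eq: final} follows from
\eqref{eq: degree entropy}. The last expression is the logarithm of the right side of \eqref{eq: main}.

Finally, $K_{b,a}$ has $ab$ edges and admits $(b)_p\,(a)_q=ab\,(a-1)_{q-1}(b-1)_{p-1}$ embeddings of $T$. This gives the
stated equality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theorem: general}]
Let $\pi(v)\eqdef d_v/(2e)$, and let $D\geq t$ be the degree of a vertex drawn from $\pi$. In the preceding proof, call $X_y$
free given $X_{\set S}$ if it is $(D-|\set S|+1)$-spread given $X_{\set S}$. In (a), require uniformity on the $2e$
oriented edges, so that every vertex has the law $\pi$.

In Step~1, $W$ has $i+j-1$ coordinates. Both new variables are
therefore $R$-spread given $W$ with $R\eqdef D-(i+j)+2$, and $R\geq2$ since $i+j\leq t$. We use
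Lemma~\ref{lemma: coupling} for every pair $(i,j)$. Step~2 is unchanged, and Step~3 becomes
\begin{equation}
\Ent(X)\geq\Ent(\pi)+\sum_{\ell=0}^{t-1}\Ex\log(D-\ell)=\log(2e)+\Ex\log(D-1)_{t-1}.
\end{equation}
This proves \eqref{eq: general}. In a disjoint union of cliques $K_{d+1}$, each oriented edge extends to exactly
$(d-1)_{t-1}$ labelled copies, so equality holds there.
\end{IEEEproof}

\section{Bounds in Terms of the Average Degrees}
\label{section: average}

\subsection{Background}

Let $a\eqdef e/m$ and $b\eqdef e/n$ be the left and right average degrees of $G$. As shown in \cite{Sason21},
Theorem~\ref{theorem: Sason} gives $|\set W_k|\geq e\,a^{q-1}b^{p-1}$. For injective copies in general graphs, the
optimal bound is the following.
\begin{theorem}[Kuang, Mubayi and Wang 2026, \cite{KuangMW26}]
\label{theorem: KMW}
A graph $G$ of average degree $d\geq t-1$, not necessarily bipartite, contains at least $|\V(G)|\,L_t(d)$ labelled
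copies of every tree with $t$ edges. Here, $L_t$ is the linear interpolation of $(d)_t$ between consecutive integers.
\end{theorem}

\subsection{Contribution}

\begin{theorem}
\label{theorem: average}
Let $T$ be a tree with $p\geq1$ left and $q\geq1$ right vertices. Let $G$ be a bipartite graph whose average degrees satisfy
$\min\{a,b\}\geq2\max\{p,q\}-1$. Then
\begin{equation}
\label{eq: average}
N(T,G)\geq e\,(a-1)_{q-1}\,(b-1)_{p-1}.
\end{equation}
If $T$ has diameter at least~4, then equality holds if and only if $a$ and $b$ are integers and $G$ is a disjoint union of
copies of $K_{b,a}$.
\end{theorem}

In particular, $|\set P_k|\geq e\,(a-1)_{(k-1)/2}\,(b-1)_{(k-1)/2}$ whenever $k$ is odd and $a,b\geq k$.

The function $x\log(x-1)_r$ need not be convex on the whole range of degrees that Theorem~\ref{theorem: main} allows.
The next lemma serves in place of Jensen's inequality. Put
\begin{equation}
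\sigma_r(a)\eqdef\sum_{j=1}^r\frac{a}{a-j}.
\end{equation}

\begin{lemma}
\label{lemma: tangent}
Let $r\geq0$ be an integer, and let $a\geq2r+1$ and $x\geq r+1$ be real. Then
\begin{equation}
\label{eq: tangent}
\log(x-1)_r\geq\log(a-1)_r+\sigma_r(a)\Bigl(1-\frac ax\Bigr).
\end{equation}
The inequality is strict if $r\geq1$ and $x\neq a$.
\end{lemma}

\begin{IEEEproof}
The case $r=0$ is trivial, so let $r\geq1$. Put $F(x)\eqdef x\log(x-1)_r$ and
$g_a(x)\eqdef F(x)-F(a)-F'(a)(x-a)$. After multiplication by $x$, \eqref{eq: tangent} reads $g_a(x)\geq0$. The function
\begin{equation}
xF''(x)=\sum_{j=1}^r\Bigl(1-\frac{j^2}{(x-j)^2}\Bigr)
\end{equation}
is strictly increasing for $x>r$, and it is nonnegative at $x=2r$. Thus, for some $x_0\in[r+1,2r]$, the function $F$ is concave on
$[r+1,x_0]$ and strictly convex on $[x_0,\infty)$. It follows that $g_a>0$ on $[x_0,\infty)\setminus\{a\}$. By concavity, it remains
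to show that $g_a(r+1)>0$.

The derivative of $g_a(r+1)$ with respect to $a$ is $F''(a)(a-r-1)>0$, so we may take $a=2r+1$. The required inequality is then
\begin{equation}
\label{eq: binomial}
\log\binom{2r}{r}<\frac{r(2r+1)}{r+1}\,\eta,\qquad \eta\eqdef\sum_{y=r+1}^{2r}\frac1y .
\end{equation}
The trapezoidal rule for $\int_r^{2r}\mathrm{d}y/y$ gives $\log2<\eta+\frac1{4r}$. Since $\eta\geq\frac12$, we get
$(2r+1)\eta>r\log4$. Hence \eqref{eq: binomial} follows from $\binom{2r}{r}\leq4^{r^2/(r+1)}$. For $r=1,2,3,4$, this reads
$2\leq2$, $6\leq4^{4/3}$, $20\leq4^{9/4}$ and $70\leq4^{16/5}$, all of which hold. For $r\geq5$, we have
$\binom{2r}{r}\leq4^{r-1}$, since $\binom{10}{5}=252$ and the ratio of consecutive central binomial coefficients is less than~4.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theorem: average}]
Put $r\eqdef q-1$, $s\eqdef p-1$, $\sigma\eqdef\sigma_r(a)$, $\tau\eqdef\sigma_s(b)$ and $C\eqdef(a-1)_r(b-1)_s$. We first show that
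\begin{equation}
\label{eq: deletion}
a\sigma\geq r(1+\sigma+\tau),\qquad b\tau\geq s(1+\sigma+\tau),
\end{equation}
where the first inequality is strict if $r\geq1$, and the second is strict if $s\geq1$. By symmetry it suffices to treat the first,
which is trivial for $r=0$. For $r\geq1$, let $\rho\eqdef\max\{r,s\}$ and $\sigma^*\eqdef\sigma_\rho(2\rho+1)$. Then $\sigma^*>\rho$.
Also $\sigma^*\geq\tau$, because $s\leq\rho$ and $b\geq2\rho+1$. Therefore,
\begin{equation}
\frac{(a-r)\sigma}{r}=\frac ar\sum_{i=0}^{r-1}\frac{a-r}{a-r+i}
\geq\frac{2\rho+1}{\rho}\sum_{i=0}^{\rho-1}\frac{\rho+1}{\rho+1+i}
=\frac{\rho+1}{\rho}\,\sigma^*>1+\tau .
\end{equation}
The first inequality here holds since $a\geq2\rho+1$, $a-r\geq\rho+1$, and the averages of a decreasing sequence decrease.
This proves \eqref{eq: deletion}.

For a subgraph $G'$ with $e'$ edges, $m'$ left vertices and $n'$ right vertices, define
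\begin{equation}
\Lambda(G')\eqdef(1+\sigma+\tau)\,e'-a\sigma m'-b\tau n',
\end{equation}
so that $\Lambda(G)=e$. Repeatedly delete a left vertex of degree at most $r$, or a right vertex of degree at most $s$, until there is none.
By \eqref{eq: deletion}, no deletion decreases $\Lambda$. The final graph $G'$ has $\Lambda(G')\geq e>0$, so it has an edge, and it
satisfies the assumptions of Theorem~\ref{theorem: main}. In $G'$, we have $\Ex[1/\DL]=m'/e'$ and $\Ex[1/\DR]=n'/e'$. Hence
\begin{align}
N(T,G)\geq N(T,G')
&\geq C e'\exp\biggl(\sigma\Bigl(1-\frac{am'}{e'}\Bigr)+\tau\Bigl(1-\frac{bn'}{e'}\Bigr)\biggr)\label{eq: core 1}\\
&\geq C\Lambda(G')\geq Ce,\label{eq: core 2}
\end{align}
where \eqref{eq: core 1} follows from Theorem~\ref{theorem: main} and Lemma~\ref{lemma: tangent}, and \eqref{eq: core 2} uses
$\exp(z)\geq1+z$. This is \eqref{eq: average}.

Suppose that equality holds and that $T$ has diameter at least~4. Then $r,s\geq1$. Since \eqref{eq: deletion} is strict, no vertex was
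deleted. By the strict form of Lemma~\ref{lemma: tangent}, all left degrees equal $a$ and all right degrees equal $b$.

Order $\V(T)$ so that its first five
vertices form a path $y_0y_1y_2y_3y_4$ and every later vertex has an earlier neighbor. Embed the vertices in this order. The first edge has $e$
possible images. A later right (respectively, left) vertex with $\ell$ predecessors on its side has at least $a-\ell$ (respectively, $b-\ell$)
possible images. These numbers are positive and their product is $Ce$, so no step can have an additional choice. In particular, the images of $y_0$ and $y_3$
are always adjacent, as otherwise $y_4$ would have one. Thus the ends of every three-edge path in $G$ are adjacent, and every component
of $G$ is $K_{b,a}$. The converse is contained in Theorem~\ref{theorem: main}.
\end{IEEEproof}

\begin{remark}
For $p=q\geq2$, and so for paths of odd length at least~3, the threshold $2p-1=t$ cannot be replaced by $t-1$. Let $G$ be the disjoint union of
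$K_{p-1,M}$, $K_{M,p-1}$ and $p$ copies of $K_{t,t}$. Then $m=n$ and $e-(t-1)m=pt-(t-1)(p-1)>0$, so $a=b>t-1$. The first two components
contain no embedding of $T$. Hence $N(T,G)$ does not depend on $M$, while the right side of \eqref{eq: average} tends to infinity with $M$.
\end{remark}

\begin{remark}
To compare with Theorem~\ref{theorem: KMW}, let $m=n$, and let $a=b=d\geq2\max\{p,q\}-1$ be an integer. Applying \eqref{eq: average} to both
ways of naming the sides of $T$ gives at least $2nd\,(d-1)_{p-1}(d-1)_{q-1}$ labelled copies. This is the bound $2n\,(d)_t$ of
Theorem~\ref{theorem: KMW} multiplied by $(d-1)_{q-1}/(d-p)_{q-1}$. The factor exceeds~1 unless $T$ is a star, and it equals
$\binom{t-1}{(t-1)/2}$ when $p=q$ and $d=t$.
\end{remark}

\section{Number of Trails of a Given Length}
\label{section: trails}

Let the bipartite graph $G$ have minimum degree $\delta\geq2$. The stationary non-backtracking walk starts along a uniformly random edge,
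from left to right, and then repeatedly moves to a uniformly random neighbor other than the preceding vertex. Each of its segments takes a
given non-backtracking value with probability $\frac1e\prod_v\frac1{d_v-1}$, where $v$ runs over the internal positions of the segment.
For length $k$, its entropy is therefore $\log\Gamma_k$, where
\begin{equation}
\Gamma_k\eqdef e\,\prod_{u\in\set U}(d_u-1)^{(q-1)d_u/e}\;\prod_{v\in\set V}(d_v-1)^{(p-1)d_v/e}.
\end{equation}
This is the lower bound on the number of non-backtracking walks that underlies \cite{AlonHL02,Hoory02,BabuR}. For $k\leq4$, all these walks
are trails. For larger $k$, Corollary~\ref{corollary: paths} bounds $|\set T_k|$ with a relative loss of order $1/\delta$ when $k$ is fixed.
The next result reduces the loss to order $1/\delta^2$, with no assumption on the maximum degree.

\begin{theorem}
\label{theorem: trails}
If $k\geq5$ and $G$ is a bipartite graph with minimum degree $\delta\geq k-2$, then
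\begin{equation}
\label{eq: trails}
|\set T_k|\geq\Gamma_k\,\exp\biggl(-\binom{k-3}{2}\frac{1}{(\delta-k+3)^2}\biggr).
\end{equation}
The coefficient $\binom{k-3}{2}$ is optimal: for fixed $k$ and $\delta\to\infty$, the graph $K_{\delta,\delta}$ satisfies
\begin{equation}
\label{eq: trails sharp}
|\set T_k|=\Gamma_k\biggl(1-\binom{k-3}{2}\delta^{-2}+O(\delta^{-3})\biggr).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $c_\ell\eqdef\delta-\max\{\ell-3,1\}$. For $0\leq i<j\leq k$, we construct a law $\nu_{i,j}$ of a random trail $(X_i,\ldots,X_j)$, by
induction on $\ell\eqdef j-i$. For $\ell\geq2$, it has the following properties:
\begin{enumerate}[(i)]
\item $\nu_{i,j}$ has the marginals $\nu_{i,j-1}$ and $\nu_{i+1,j}$;
\item the conditional PMF of each of $X_i$ and $X_j$, given all the other coordinates, is at most $1/c_\ell$.
\end{enumerate}
For $\ell\leq4$, take the marginals of the stationary non-backtracking walk.

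Let $\ell\geq5$, and put $c\eqdef c_{\ell-1}=\delta-\ell+4\geq2$. The laws $\nu_{i,j-1}$ and $\nu_{i+1,j}$ agree on
$W\eqdef(X_{i+1},\ldots,X_{j-1})$. A PMF that is bounded by $1/c$ is a mixture of uniform PMFs on sets of size $c$, since these are the extreme points
of the polytope of such PMFs. By (ii), $X_i$ and $X_j$ thus have lists $A$ and $B$ of size $c$ given $W$. Draw the lists independently
given $W$.

Only the first and the last edge of the extended walk can coincide. For even $\ell$, this means that $X_{i+1}=X_{j-1}$ and $X_i=X_j$. For
odd $\ell$, it means that $X_i=X_{j-1}$ and $X_j=X_{i+1}$. Given $(W,A,B)$, draw $(X_i,X_j)$ from the following PMF $\gamma$ on $A\times B$.
Let $\kappa$ denote the relative entropy of $\gamma$ with respect to the uniform PMF on $A\times B$.
\begin{enumerate}[1)]
\item If $\ell$ is even and $X_{i+1}=X_{j-1}$, use \eqref{eq: coupling} with $\alpha=\beta=c$. Then
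$\kappa=\log\frac{c}{c-1}\leq\frac1{c-1}$. By (ii) for $\nu_{i+1,j-1}$, this case has probability at most $1/c_{\ell-2}\leq1/c$.
\item If $\ell$ is odd, $X_{j-1}\in A$ and $X_{i+1}\in B$, let $\gamma(x,y)\eqdef\bigl(1-\xi(x)\zeta(y)\bigr)/c^2$. Here,
$\xi(X_{j-1})=\zeta(X_{i+1})=1$, and all the other values of $\xi$ on $A$ and of $\zeta$ on $B$ are $-\frac1{c-1}$. Both functions have mean~0 and
mean square $\frac1{c-1}$, so the $\chi^2$-divergence gives $\kappa\leq(c-1)^{-2}$.
\item Otherwise, let $\gamma$ be uniform, so that $\kappa=0$.
\end{enumerate}
In each case, the first and last edges differ, and the marginals of $\gamma$ are uniform, which gives (i). Also,
$\gamma\leq\frac1{c(c-1)}$, so its conditional PMFs are at most $\frac1{c-1}=1/c_\ell$. Averaging over the lists gives (ii).

Since $A$ and $B$ are independent given $W$, the average of the uniform PMFs on $A\times B$ is the product of the conditional laws of $X_i$ and
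$X_j$ given $W$. The joint convexity of relative entropy therefore yields, for either parity of $\ell$,
\begin{equation}
\label{eq: information}
\Info(X_i;X_j|W)\leq\Ex\kappa\leq\frac1{(c-1)^2}\leq\frac1{(\delta-k+3)^2}.
\end{equation}

Let $(X_0,\ldots,X_k)$ have the law $\nu_{0,k}$. For $j\geq5$,
\begin{equation}
\Ent(X_j|X_0,\ldots,X_{j-1})=\Ent(X_j|X_{j-4},\ldots,X_{j-1})-\sum_{i=0}^{j-5}\Info(X_i;X_j|X_{i+1},\ldots,X_{j-1}).
\end{equation}
Any five consecutive coordinates are distributed as in the non-backtracking walk. Hence $\Ent(X_0,\ldots,X_4)$ and the terms
$\Ent(X_j|X_{j-4},\ldots,X_{j-1})$, for $5\leq j\leq k$, add up to $\log\Gamma_k$. There are $\sum_{j=5}^k(j-4)=\binom{k-3}{2}$ mutual-information
terms, and each is bounded by \eqref{eq: information}. The chain rule and the inequality $\log|\set T_k|\geq\Ent(X_0,\ldots,X_k)$ now give
\eqref{eq: trails}.

In $K_{\delta,\delta}$, there are exactly $\Gamma_k$ non-backtracking walks in $\set W_k$. Choose one uniformly. Its sequences of left and of right
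vertices are independent, and each is uniform subject to consecutive terms being distinct. Two non-consecutive terms of one sequence agree with
probability $\delta^{-1}+O(\delta^{-2})$. It follows that edges at most three positions apart never coincide, while each of the other
$\binom{k-3}{2}$ pairs of edges coincides with probability $\delta^{-2}+O(\delta^{-3})$. If two different pairs coincide, then at least three positions
of the walk repeat an earlier vertex, which has probability $O(\delta^{-3})$. The Bonferroni inequalities give \eqref{eq: trails sharp}.
\end{IEEEproof}

Two questions are not settled here. One is the minimum of $N(T,G)$ for average degrees below the threshold of
Theorem~\ref{theorem: average}, including the best threshold when $p\neq q$. The other is whether a bound of the form
$|\set T_k|\geq\Gamma_k\exp\bigl(-O(k^2/\delta^2)\bigr)$ continues to hold for $k$ up to a constant multiple of $\delta^2$.

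\end{document}
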